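\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Exact Linear Convergence Rate of\\ Gradient Descent for Symmetric Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on a low-rank factor is a standard method for completing a positive semi-definite matrix. Vu and Raich identified its local rate of convergence as the spectral radius of an explicit non-symmetric matrix. We give a short, self-contained proof of their theorem. The main observation is that the linearized iteration is self-adjoint when the error is measured on the observed entries only. One induction then shows that the true error follows the linearized error for all time, which gives both the convergence bound and its sharpness. The proof needs no perturbation theory for the singular value decomposition, no constrained spectral radii, and no assumption of diagonalizability. It also makes the constant and the region of convergence explicit.
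\end{abstract}

\section{Introduction}

In matrix completion, one sees some entries of a low-rank matrix $\bm M$ and must infer the others, as when predicting ratings in collaborative filtering \cite{rennie}. The problem can be relaxed to a convex program \cite{candes}, or attacked directly by optimizing over thin factors of $\bm M$ \cite{burer}. For the second approach, gradient descent is known to converge linearly when $\bm M$ is incoherent and the entries are sampled at random \cite{sun,ma}. These guarantees bound the rate over a whole class of instances. In the symmetric case, Vu and Raich \cite{vr} found the local rate of each individual instance: it is the spectral radius $\rho(\bm H)$ of a matrix built from $\bm M$, the sampling set and the step size.

Their proof has eight lemmas. It linearizes the error recursion, inserts a projection by means of a perturbation expansion of the truncated singular value decomposition (SVD) \cite{tsvd}, passes to an eigenbasis of $\bm H$, and quotes a result on scalar quadratic recursions. Sharpness takes four of the lemmas, which compare spectral radii constrained to the feasible set using Gelfand's formula and a surrogate for that set. The eigenbasis is used without a proof that it exists, although $\bm H$ is not symmetric in general. This matters: general stability theory \cite{polyak} yields only the rate $\rho(\bm H)+\zeta$ for each $\zeta>0$, and the later frameworks \cite[Theorem~2]{closed} and \cite[Theorem~1]{pgd} remove $\zeta$ by assuming diagonalizability. A different line of work treats the non-isolated minima of factorized problems geometrically \cite{rebjock,cheng}. In particular, Cheng \cite{cheng} describes the linearized dynamics by a Hessian on a quotient manifold, and uses Procrustes alignment to prove a conservative rate for small steps.

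In this paper, we keep the linearization and the matrix $\bm H$ of Vu and Raich, but use the inner product $\sum_{(i,j)\in\Omega}Y_{ij}Z_{ij}$ of the observed entries. The hypothesis $\rho(\bm H)<1$ makes it positive definite on the range of the projection, and a one-line identity makes $\bm H$ self-adjoint there. Neither a change of basis nor a quotient manifold is needed. We then compare the whole trajectory with its linearization, so that a single estimate replaces both the scalar recursion and the four sharpness lemmas. The tools are classical. The inner product is the analogue of the energy inner product for preconditioned linear systems \cite[Chapter~9]{saad}. The SVD expansion gives way to the usual Schur complement identity for matrices of fixed rank (see, e.g., \cite[Proposition~2.1]{cheng}). The comparison is the variation-of-constants argument of stability theory \cite{bellman,polyak}. The only result that we use without proof is the spectral theorem.

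\section{Gradient Descent for Symmetric Matrix Completion}

\textit{\textbf{Notations.}} We write $\norm{\cdot}_F$ and $\norm{\cdot}_2$ for the Frobenius and spectral norms, $\otimes$ for the Kronecker product, and $\vect$ for column stacking. Superscripts on $\bm X$ and $\bm E$ count iterations.

Let $\bm M=\bm U\bm\Lambda\bm U^\top\in\R^{n\times n}$, where $\bm U\in\R^{n\times r}$ has orthonormal columns and $\bm\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_r>0$. Put $\bm X^*=\bm U\bm\Lambda^{1/2}$ and $\bm Q=\bm I_n-\bm U\bm U^\top$, so that $\bm Q\bm M=\bm M\bm Q=\bm 0$. The set $\Omega$ of observed positions is symmetric, and $\bm Z_\Omega$ denotes $\bm Z$ with its entries outside $\Omega$ set to zero. Gradient descent with step size $\eta>0$ on the function $\frac14\norm{(\bm X\bm X^\top-\bm M)_\Omega}_F^2$ of $\bm X\in\R^{n\times r}$ is the iteration
\begin{equation}\label{eq:gd}
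\bm X^{k+1}=(\bm I_n-\eta\bm E^k_\Omega)\bm X^k,\qquad \bm E^k=\bm X^k{\bm X^k}^\top-\bm M .
\end{equation}

\section{Local Convergence Analysis}

We first recall the matrix that gives the rate, and name the quantity that controls the constant.

\begin{definition}[\cite{vr}]
Let $\bm S$ select the observed coordinates, so that $\bm S^\top\bm S\vect(\bm Z)=\vect(\bm Z_\Omega)$, and let $\bm T_{n^2}\vect(\bm Z)=\vect(\bm Z^\top)$. With $\bm M\oplus\bm M=\bm M\otimes\bm I_n+\bm I_n\otimes\bm M$, set
\[
\bm P=\tfrac12(\bm I_{n^2}-\bm Q\otimes\bm Q)(\bm I_{n^2}+\bm T_{n^2}),\qquad
\bm H=\bm P\bigl(\bm I_{n^2}-\eta(\bm M\oplus\bm M)\bm S^\top\bm S\bigr)\bm P .
\]
We write $\rho=\rho(\bm H)$ for the spectral radius of $\bm H$.
\end{definition}

\begin{definition}
The tangent space at $\bm M$ is $\cT=\{\bm Z\in\R^{n\times n}:\bm Z=\bm Z^\top,\ \bm Q\bm Z\bm Q=\bm 0\}$, and
\[
\sigma=\min\{\norm{\bm Z_\Omega}_F:\bm Z\in\cT,\ \norm{\bm Z}_F=1\}\in[0,1].
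\]
\end{definition}

The following is Theorem~1 of \cite{vr}, with explicit constants and a matching lower bound.

\begin{theorem}\label{thm:main}
Suppose that $0<\rho<1$. Then $\sigma>0$. Put
\[
q=\frac{3(1+\eta\lambda_1)^2}{\lambda_r},\qquad \delta=\frac{\sigma^2\rho(1-\rho)}{4q},\qquad C=\frac2\sigma .
\]
Whenever $\norm{\bm E^0}_F\le\delta$, the iteration \eqref{eq:gd} satisfies
\begin{equation}\label{eq:main}
\norm{\bm E^k}_F\le C\norm{\bm E^0}_F\,\rho^k\qquad\text{for all }k\ge0 .
\end{equation}
The rate is exact: there are $\bm X^0$ arbitrarily close to $\bm X^*$ with $\norm{\bm E^k}_F\ge\frac12\norm{\bm E^0}_F\,\rho^k>0$ for all $k\geq 0$.
\end{theorem}

\begin{remark}\label{rem:zero}
The statement in \cite{vr} does not exclude $\rho=0$, but its proof needs $\rho>0$, and \eqref{eq:main} can fail at $\rho=0$. For $n=r=1$, $M=1$ observed and $\eta=\frac12$, we have $H=0$, while $E^1=\frac14(E^0)^2(E^0-3)$ is nonzero for small $E^0\ne0$. When $\rho=0$, Lemmas~\ref{lem:power} and~\ref{lem:step} below give $\bm H=\bm 0$ and local quadratic convergence, and the proof of \eqref{eq:main} applies with any number in $(0,1)$ in place of $\rho$.
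\end{remark}

\begin{remark}\label{rem:const}
The constant $C$ is independent of $k$ and $\bm X^0$. It depends on the instance, as does the ``numerical constant'' produced by the argument in \cite{vr}, which contains the condition number of an eigenbasis of $\bm H$. No universal constant is possible; Section~\ref{sec:example} gives an example, which plays no part in the proof.
\end{remark}

We derive the theorem from two lemmas, one about the powers of $\bm H$ and one about a single step of \eqref{eq:gd}. Both are proved in the Appendix.

\subsection{The linearized iteration}

The middle factor of $\bm H$ is the vectorized form of
\[
\cA(\bm Z)=\bm Z-\eta(\bm M\bm Z_\Omega+\bm Z_\Omega\bm M).
\]
The factor $\bm P$ symmetrizes and then applies $\bm Z\mapsto\bm Z-\bm Q\bm Z\bm Q$, so it is the orthogonal projection onto $\cT$. Since $\Omega$ is symmetric and $\bm Q\bm M=\bm M\bm Q=\bm 0$, the map $\cA$ sends $\cT$ into itself. Hence the operator $\cH$ on matrices that $\bm H$ represents \emph{equals $\cA$ on $\cT$ and vanishes on $\cT^\perp$}. In particular, $\rho$ is the spectral radius of $\cA$ on $\cT$.

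\begin{lemma}\label{lem:power}
If $\rho<1$, then $\sigma>0$, the map $\cA$ is self-adjoint on $\cT$ for the inner product $\langle\bm Y,\bm Z\rangle_\Omega=\sum_{(i,j)\in\Omega}Y_{ij}Z_{ij}$, and $\norm{\bm H^k}_2\le\rho^k/\sigma$ for all $k\ge0$.
\end{lemma}

\begin{lemma}\label{lem:step}
If $\norm{\bm E^k}_F\le\lambda_r/2$, then $\norm{\bm E^{k+1}-\cH(\bm E^k)}_F\le q\norm{\bm E^k}_F^2$.
\end{lemma}

\noindent Lemma~\ref{lem:step} is an explicit form of the recursion (11) in \cite{vr}.

\subsection{Convergence and exactness from one estimate}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varepsilon=\norm{\bm E^0}_F\le\delta$. Fix $k\ge0$ and assume \eqref{eq:main} at all indices $j<k$. At these indices $\norm{\bm E^j}_F\le2\delta/\sigma\le1/(2q)\le\lambda_r/2$, so both lemmas apply to the telescoping sum
\[
\bm E^k-\cH^k(\bm E^0)=\sum_{j=0}^{k-1}\cH^{k-1-j}\bigl(\bm E^{j+1}-\cH(\bm E^j)\bigr).
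\]
They give
\begin{equation}\label{eq:track}
\norm{\bm E^k-\cH^k(\bm E^0)}_F
\le\sum_{j=0}^{k-1}\frac{\rho^{k-1-j}}{\sigma}\,q\Bigl(\frac{2\varepsilon\rho^j}{\sigma}\Bigr)^2
\le\frac{4q\,\varepsilon^2\rho^k}{\sigma^3\rho(1-\rho)}
=\frac{\varepsilon^2\rho^k}{\sigma\delta}.
\end{equation}
Both this bound and $\norm{\cH^k(\bm E^0)}_F$ are at most $\varepsilon\rho^k/\sigma$, which proves \eqref{eq:main} at index $k$. By induction, \eqref{eq:main} and \eqref{eq:track} hold for every $k$.

For exactness, take $\bm G\in\cT$ and put $\bm D=\frac12(\bm I_n+\bm Q)\bm G\bm U\bm\Lambda^{-1/2}$. Adding $\bm D{\bm X^*}^\top=\frac12(\bm I_n+\bm Q)\bm G(\bm I_n-\bm Q)$ to its transpose gives $\bm G-\bm Q\bm G\bm Q=\bm G$. Thus $\bm X^0=\bm X^*+t\bm D$ has error $\bm E^0=t\bm G+t^2\bm D\bm D^\top$. By \eqref{eq:track} and Lemma~\ref{lem:power},
\begin{equation}\label{eq:direction}
\norm{\bm E^k-t\,\cA^k(\bm G)}_F=\mathcal O(t^2)\,\rho^k\qquad\text{as }t\to0,\text{ uniformly in }k.
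\end{equation}
By self-adjointness, we may choose $\bm G$ with $\norm{\bm G}_F=1$ and $\cA(\bm G)=\pm\rho\,\bm G$. Then $\norm{\bm E^k}_F=(t+\mathcal O(t^2))\rho^k$ for $t>0$, uniformly in $k\ge0$, and every small enough $t>0$ gives the lower bound.
\end{proof}

\section{Conclusion and Future Work}

The rate found by Vu and Raich follows from the self-adjointness of the linearized iteration on the observed entries, a Schur complement identity, and a geometric series. Estimate \eqref{eq:track} also accounts for the close agreement between $\norm{\bm E^k}_F$ and $\norm{\cH^k(\bm E^0)}_F$ that they observed numerically. We have not tried to optimize the radius $\delta$. Another natural question is the rectangular case, where the linearization depends on the limiting pair of factors and not only on their product.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:power}}

A nonzero $\bm Z\in\cT$ with $\bm Z_\Omega=\bm 0$ would satisfy $\cA(\bm Z)=\bm Z$, contradicting $\rho<1$. So $\sigma>0$, and $\langle\bm Y,\bm Z\rangle_\Omega=\tr(\bm Y\bm Z_\Omega)$ is an inner product on $\cT$. The expression
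\begin{equation}\label{eq:sym}
\langle\cA(\bm Y),\bm Z\rangle_\Omega=\langle\bm Y,\bm Z\rangle_\Omega-\eta\tr\bigl(\bm M(\bm Y_\Omega\bm Z_\Omega+\bm Z_\Omega\bm Y_\Omega)\bigr)
\end{equation}
is symmetric in $\bm Y$ and $\bm Z$. Hence $\cA$ is self-adjoint on $\cT$, and its operator norm for this inner product is its spectral radius $\rho$. For $\bm Z\in\cT$, it follows that
\[
\sigma\norm{\cA^k(\bm Z)}_F\le\norm{(\cA^k(\bm Z))_\Omega}_F\le\rho^k\norm{\bm Z_\Omega}_F\le\rho^k\norm{\bm Z}_F .
\]
Since $\cH$ vanishes on $\cT^\perp$, this proves the bound for $k\ge1$. For $k=0$ it reads $\sigma\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Write $\bm X=\bm X^k$, $\bm E=\bm E^k$ and $\bm R=\bm E_\Omega$. We have $\bm E^{k+1}=(\bm I_n-\eta\bm R)(\bm M+\bm E)(\bm I_n-\eta\bm R)-\bm M$ and $\cH(\bm E)=\cA(\bm E-\bm Q\bm E\bm Q)$. Therefore
\begin{equation}\label{eq:rem}
\bm E^{k+1}-\cH(\bm E)=\cA(\bm Q\bm E\bm Q)-\eta(\bm R\bm E+\bm E\bm R)+\eta^2\bm R(\bm M+\bm E)\bm R .
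\end{equation}
The square matrix $\bm V=\bm U^\top\bm X$ satisfies $\bm V\bm V^\top=\bm\Lambda+\bm U^\top\bm E\bm U\succeq\frac12\lambda_r\bm I_r$, so it is invertible. As $\bm Q\bm E\bm U=\bm Q\bm X\bm V^\top$, we get
\[
\bm Q\bm E\bm Q=\bm Q\bm X\bm X^\top\bm Q=(\bm Q\bm E\bm U)(\bm V\bm V^\top)^{-1}(\bm Q\bm E\bm U)^\top ,
\]
and so $\norm{\bm Q\bm E\bm Q}_F\le2\norm{\bm E}_F^2/\lambda_r$. The three terms in \eqref{eq:rem} thus have norms at most $\norm{\bm E}_F^2$ times $2(1+2\eta\lambda_1)/\lambda_r$, $2\eta$ and $\frac32\eta^2\lambda_1$, respectively. These coefficients add up to at most $(2+6\eta\lambda_1+\frac32\eta^2\lambda_1^2)/\lambda_r\le q$. \qed

\subsection{An example for Remark~\ref{rem:const}}\label{sec:example}

We first note that any instance with $\lambda_1=1$, $\eta=\frac12$ and $\sigma>0$ has $\rho<1$. Indeed, by \eqref{eq:sym}, each eigenvalue of $\cA$ on $\cT$ is real and equals $1-\tr(\bm M\bm R^2)/\norm{\bm R}_F^2\in[0,1]$, where $\bm Z$ is an eigenvector and $\bm R=\bm Z_\Omega\ne\bm 0$. The value $1$ would force $\bm R=\bm Q\bm R\bm Q$, and then $\norm{\bm R}_F^2=\tr(\bm R\bm Z)=\tr(\bm R\bm Q\bm Z\bm Q)=0$.

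Now let $n=3$ and $\eta=\frac12$, and observe every entry except $(1,1)$. Let $\bm J$ be the matrix unit at that position, so that $\sigma>0$ exactly when $\bm J\notin\cT$. For $a,b>0$ with $a^2+b^2=1$, put
\[
\bm u=(b,a,0)^\top,\qquad \bm v=(-a,b,1)^\top,\qquad \bm G=\bm v\bm v^\top,\qquad \bm M_\tau=\bm u\bm u^\top+\tau\bm G ,
\]
and let $\cA_\tau$ be the map $\cA$ for $\bm M_\tau$. For $0<\tau\le\frac12$ we have $r=2$ and $\lambda_1=1$, and the kernel of $\bm M_\tau$ is spanned by $(-a,b,-1)^\top$. Hence $\bm G\in\cT$, $\bm J\notin\cT$ and $\rho<1$.

Under $\cA_0$, the leading $2\times2$ block evolves on its own, by the map $\cA$ of the rank-one instance with factor $(b,a)^\top$. The tangent space of that instance consists of the symmetric $\bm Z$ with $\bm w^\top\bm Z\bm w=0$, where $\bm w=(-a,b)^\top$. It omits the leading block $\bm J'$ of $\bm J$, so that instance also has spectral radius below $1$. The leading block of $\bm G$ is $\bm w\bm w^\top$, which is the fixed point $a^{-2}\bm J'$ plus a tangent matrix. Its iterates therefore tend to $a^{-2}\bm J'$.

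We can thus choose $k\ge1$, and then a small $\tau>0$ by continuity, with $\norm{\cA_\tau^k(\bm G)}_F>1/(2a^2)$. For this instance $\bm H\ne\bm 0$, so $\rho>0$ by Lemma~\ref{lem:power}. Since $\norm{\bm G}_F=2$, letting $t\to0$ in \eqref{eq:direction} shows that any constant for which \eqref{eq:main} holds on some neighborhood of $\bm M_\tau$ is at least $1/(4a^2)$. This is unbounded as $a\to0$.

\end{document}
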